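# What the Christoffel–Darboux singularity indicator measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korda, Putinar and Mezić detect singular spectrum of the Koopman operator through the mass missing from the Christoffel–Darboux estimate of the spectral density. Working with exact moments, we ask what the retained mass $Z_n$ measures, and find that it is tied to dimension. For every probability measure on the circle, we prove two lower bounds on the entropy at scale $1/N$ in terms of $Z_1,\dots,Z_N$, with absolute constants and optimal exponents. For a class of measures with independent rotation invariant Verblunsky coefficients, which includes normalized subcritical Gaussian multiplicative chaos, $Z_n$ converges in probability to the Hausdorff dimension of the measure, although the absolutely continuous mass is zero. In addition, we show that $\sum(1-Z_n)/n<\infty$ certifies absolute continuity, and that this test is sharp among slowly varying rates. Finally, $Z_n$ does converge to the absolutely continuous mass when the singular part is carried by countably many porous sets.

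## 1 Introduction

The Christoffel–Darboux (CD) kernel turns finitely many moments of a measure on the circle into an estimate of its density. Korda, Putinar and Mezić [15] applied a regularized version of this estimate to spectral measures of the Koopman operator. It converges almost everywhere by the theorem of Máté, Nevai and Totik [17]. They observed that it loses mass on the singular spectrum and turned this loss into a singularity indicator, expecting the retained mass to converge to the mass of the absolutely continuous part.

Almost everywhere convergence does not settle this, and the known results on singular measures address other quantities. Simon [19] studied weak limits of the CD kernel multiplied by the measure, whereas the indicator integrates the reciprocal of the kernel against Lebesgue measure. Breuer [3] found singular measures with sine kernel asymptotics. Eichinger, Lukić and Woracek [10] characterized such asymptotics under regularly varying scaling and showed that they force dimension one. Limit cycles of kernels at special points of Cantor and Julia sets were found in [9]. Dimension has also been computed from growth *exponents* of orthogonal polynomials [12], [18, Ch. 12], [1]. The estimates of Mastroianni and Totik [16] for doubling measures already indicate that singular mass can survive in the estimate, but they hold only up to constants depending on the measure.

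This article asks how much singular mass survives and what that amount says about the measure. We prove inequalities between the retained mass and the entropy which need no doubling, regularity or self-similarity. For a standard class of random singular measures we compute the limit exactly. The estimate converges to the measure itself multiplied by its Hausdorff dimension, so that the dimension appears as a *leading constant*. To our knowledge, neither relation has been observed before.

There is also a connection to signal processing, where the density estimate is the diagonally loaded Capon spectrum [4] and the retained mass is its total power. The entropy bounds resemble the relation between mean square estimation error and information dimension found by Wu and Verdú [20].

## 2 Problem statement

Let $\mu$ be a probability measure on $\mathbb T=\mathbb R/\mathbb Z$, with absolutely continuous (AC) part $d\mu_{\rm ac}=\rho\,d\theta$. In the setting of [15], it is the spectral measure of an observable of unit norm. Every atomless $\mu$ arises in this way from an ergodic Gaussian system [7, Ch. 14]. The moments of $\mu$ are assumed to be known exactly.

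### 2.1 The density estimate

Write $e(s)=e^{i2\pi s}$, and let $\|s\|$ be the distance from $s$ to $\mathbb Z$. Let $\mathcal P_n$ consist of the functions $e(as)\sum_{k=0}^{n-1}c_ke(ks)$ with $a\in\mathbb R$. The factor $e(as)$ does not affect moduli, and $\mathcal P_m\mathcal P_l\subset\mathcal P_{m+l-1}$. The Christoffel function of a measure $\sigma$, the reciprocal of the diagonal of its CD kernel, is
$$\lambda_n^\sigma(\theta)=\min\Big\{\int|p|^2d\sigma\ :\ p\in\mathcal P_n,\ |p(\theta)|=1\Big\}.$$
With $d\tilde\mu=d\mu+d\theta$, put
$$\zeta_n=n\lambda_n^{\tilde\mu}-1,\qquad \Lambda_n=n\lambda_n^\mu,\qquad Z_n=\int_{\mathbb T}\zeta_n\,d\theta .$$
Thus $\zeta_n$ is the estimate of [15], with their $N$ equal to $n-1$.

Let $D_n(s)=\sin(\pi ns)/(n\sin\pi s)\in\mathcal P_n$. It satisfies
$$|D_n(s)|\le\min\Big(1,\frac1{2n\|s\|}\Big),\qquad |D_n'(s)|\le\frac{Cn}{1+n\|s\|}.$$
The Fejér kernel is $G_n=nD_n^2$, and $\rho_n=G_n*\mu$ is the Cesàro sum. We have
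$$0\le\Lambda_n\le\zeta_n\le\rho_n,\qquad\text{so}\qquad 0\le Z_n\le1. \tag{1}$$
Indeed, $\lambda_n^{\tilde\mu}\ge\lambda_n^\mu+\lambda_n^{d\theta}=\lambda_n^\mu+1/n$, and the upper bound follows by testing with $D_n(\cdot-\theta)$.

### 2.2 The singularity indicator

The global indicator of [15] is $1/Z_n$, and the local indicator on an arc $I$ is
$$\Delta_n(I)=\int_I\rho_n\,d\theta\Big/\int_I\zeta_n\,d\theta-1 .$$
By [17] and [15, Theorem 2], $\zeta_n\to\rho$ almost everywhere. The lemmas of Fatou and Scheffé give
$$\liminf Z_n\ge\mu_{\rm ac}(\mathbb T),\qquad Z_n\to\mu_{\rm ac}(\mathbb T)\iff\zeta_n\to\rho\text{ in }L_1. \tag{2}$$
We address three questions:

1. What does $Z_n$ say about an arbitrary measure (Section 3)?
2. When does it report the spectral type correctly (Section 4)?
3. What is its limit for random singular measures (Section 5)?

## 3 Retained mass and entropy

The entropy of $\mu$ at scale $1/N$ is
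$$H_N=-\sum_{j=0}^{N-1}\mu(I_j)\log\mu(I_j)\in[0,\log N],\qquad I_j=[j/N,(j+1)/N).$$
Throughout this section, $C$ and $c$ denote positive absolute constants.

### 3.1 Poisson extension

We compare both $H_N$ and $Z_n$ with the harmonic functions
$$u(x,y)=(P_y*\mu)(x),\qquad v=1+u,\qquad P_y(s)=\sum_{k\in\mathbb Z}\frac{y}{\pi(y^2+(s+k)^2)}.$$
We use the standard facts $y|\nabla u|\le u$, $y|P_y'|\le P_y$, $P_y*P_{y'}=P_{y+y'}$ and $P_{y'}\le\max(y/y',y'/y)P_y$. The following lemma is a form of the classical Hardy–Stein identity.

**Lemma 1.** For $w=u$ and for $w=v$,
$$\log N-H_N\le C+\int_{1/N}^1\int_{\mathbb T}\frac{y|\nabla w|^2}{w}\,dx\,dy .$$

**Proof.** Put $S(y)=\int w\log w\,dx$. Harmonicity gives $S''=\int|\nabla w|^2/w\,dx$, and Jensen's inequality gives $S'\le0$. Since $S(1)$ and $S'(1)$ are bounded, the double integral satisfies
$$\big[yS'-S\big]_{1/N}^1\ge S(1/N)-C .$$
As $v\log v\ge u\log u$, it remains to bound $S(1/N)$ from below for $w=u$.

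Let $X$ have law $\mu$ and let $\xi$ be an independent standard Cauchy variable. Then $Y=X+\xi/N \bmod 1$ has density $u(\cdot,1/N)$. Write $H$ for Shannon entropy. Jensen's inequality on each $I_j$ gives $S(1/N)\ge\log N-H(\lfloor NY\rfloor)$. The variable $\lfloor NY\rfloor$ is determined by $\lfloor NX\rfloor$, $\lfloor\xi\rfloor$ and one further bit. Since $H(\lfloor\xi\rfloor)<\infty$, we get $H(\lfloor NY\rfloor)\le H_N+C$. $\square$

### 3.2 The entropy bounds

**Theorem 1 (Entropy bounds).** For every probability measure $\mu$ on $\mathbb T$ and every $N\ge1$,
$$\sum_{n\le N}\frac{Z_n^2}{n}\le C(1+H_N), \tag{3}$$
$$\log N-H_N\le C\Big(1+\sum_{n\le N}\frac{1-Z_n}{n}\Big). \tag{4}$$

**Proof of (3).** Put $V=1-y^2|\nabla u|^2/u^2\in[0,1]$ and $d(y)=\int uV\,dx$. By Lemma 1,
$$\int_{1/N}^1d(y)\frac{dy}y\le H_N+C. \tag{5}$$
The idea is that $V$ is a variance. Where it is small, $\mu$ is concentrated near one point, and we test with a polynomial vanishing at that point.

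Fix $n>16$, $y\in[1/n,1/(n-1)]$ and $z=x+iy$, and extend $\mu$ periodically to $\mathbb R$. Define a probability measure and a unimodular function on $\mathbb R$ by
$$d\nu(s)=\frac{y\,d\mu(s)}{\pi u(x,y)|s-z|^2},\qquad\omega(s)=\frac{s-\bar z}{s-z}.$$
Since $\pi|\nabla u|=|\int(s-z)^{-2}d\mu(s)|$, we have $V=1-|\int\omega\,d\nu|^2$. Hence
$$2V=\iint|\omega(s)-\omega(t)|^2d\nu(s)d\nu(t),\qquad|\omega(s)-\omega(t)|=\frac{2y|s-t|}{|s-z||t-z|}.$$
Choose $t$ with $\int|\omega(s)-\omega(t)|^2d\nu(s)\le2V$, and put
$$\Phi(s)=\frac{y^3(s-t)^2}{|s-z|^4|t-z|^2},\qquad b=1+uV .$$
Then $\int\Phi\,d\mu\le2uV$. Also $\Phi(s)\le y/|s-z|^2$, so $\int_{\mathbb R}\Phi\,d\tilde\mu\le4b$.

Let $m=\lfloor n/2\rfloor$, $|\theta-x|\le y$ and $\theta\ne t$. On the period $|s-x|\le1/2$ we have $|D_m(s-\theta)|\le Cy/|s-z|$. If $|t-x|\le1/4$, we test with
$$p(s)=D_m(s-\theta)^2\,\frac{\sin\pi(s-t)}{\sin\pi(\theta-t)}\in\mathcal P_n,\qquad n|p(s)|^2\le C\Phi(s)\frac{|t-z|^2}{(\theta-t)^2}.$$
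If $|t-x|>1/4$, we test with $p=D_m(\cdot-\theta)^2$. Then $n|p|^2\le C\Phi$ for $|s-x|\le1/8$, and $n|p|^2\le C$ on the rest of the period. In both cases
$$\zeta_n(\theta)\le Cb\big(1+y^2/(\theta-t)^2\big).$$
We also have $\zeta_n(\theta)\le\rho_n(\theta)\le Cu(x,y)$. Since $\int_{\mathbb R}\min(u,by^2/\tau^2)\,d\tau=4y\sqrt{ub}$, the two bounds give
$$\frac1{2y}\int_{x-y}^{x+y}\zeta_n\,d\theta\le C\sqrt{ub}\le C\big(u\sqrt V+\sqrt u\,V+\sqrt u\,(1-V)\big).$$
Integrate in $x$. By the Cauchy–Schwarz inequality, each of the first two terms in the bracket contributes at most $\sqrt{d(y)}$. With $a(y)=\int\sqrt u\,(1-V)\,dx\le1$, we obtain
$$Z_n^2\le C\big(d(y)+a(y)\big). \tag{6}$$

The function $M(y)=\int\sqrt u\,dx$ satisfies $a=-4y^2M''$ and $|yM'|\le M\le1$. Therefore
$$\int_{1/N}^1a(y)\frac{dy}y=4\big[M-yM'\big]_{1/N}^1\le C .$$
Now integrate (6) against $dy/y$ over $[1/n,1/(n-1)]$, sum over $16<n\le N$, and use (5). $\square$

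**Proof of (4).** Test with $D_n(\cdot-\theta)+tD_n'(\cdot-\theta)$, which equals $1$ at $\theta$ for every real $t$. This gives
$$0\le\rho_n(\theta)-\zeta_n(\theta)-t\rho_n'(\theta)+t^2n\int D_n'(s-\theta)^2d\tilde\mu(s).$$
The discriminant is nonpositive, and $n(D_n')^2\le Cn^2P_{1/n}$. Hence, for every $y>0$,
$$\rho_n'(x)^2\le Cn^2\Big(ny+\frac1{ny}\Big)v(x,y)\,\big(\rho_n(x)-\zeta_n(x)\big). \tag{7}$$

Comparing Fourier coefficients shows that $P_y=\sum_{n\ge1}q_n(y)G_n$, where $q_n=(1-r)^2nr^{n-1}$ and $r=e^{-2\pi y}$. For $y\le1$ we have $q_n\le Cny^2e^{-2\pi ny}$, and so $\sum q_nn^2(ny+1/(ny))\le Cy^{-2}$. Apply the Cauchy–Schwarz inequality and (7) to $v_x=\sum q_n\rho_n'$. This yields
$$A(y):=y^2\int\frac{v_x^2}v\,dx\le C\sum_nq_n(y)(1-Z_n).$$
Since $\int_\eta^1q_n(y)\,dy/y\le Ce^{-n\eta}/n$, it follows that
$$\int_{1/(2N)}^1A(y)\frac{dy}y\le C\Big(1+\sum_{n\le N}\frac{1-Z_n}n\Big). \tag{8}$$

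It remains to control the vertical derivative. Put
$$B(y)=y^2\int\frac{v_y^2}v\,dx\le2,\qquad A_2(y)=y^4\int\frac{v_{xx}^2}v\,dx .$$
From $v_{xx}(\cdot,y)=P_{y/2}'*v_x(\cdot,y/2)$ and the Cauchy–Schwarz inequality,
$$v_{xx}(\cdot,y)^2\le4y^{-2}\,v(\cdot,y)\,\big[P_{y/2}*(v_x^2/v)(\cdot,y/2)\big].$$
Thus $A_2(y)\le16A(y/2)$. Using $v_{yy}=-v_{xx}$ and $y|v_y|\le v$, we find
$$yB'=2B-2y^3\!\int\frac{v_yv_{xx}}v\,dx-y^3\!\int\frac{v_y^3}{v^2}\,dx\ge B-2\sqrt{BA_2}\ge\frac B2-2A_2 .$$
Integration gives
$$\int_{1/N}^1B\,\frac{dy}y\le4+64\int_{1/(2N)}^1A\,\frac{dy}y .$$
Together with (8) and Lemma 1 for $w=v$, this proves (4). $\square$

Dividing by $\log N$ gives a bound on the lower information dimension.

**Corollary 1.** If $Z=\liminf Z_n$, then
$$\liminf_{N\to\infty}\frac{H_N}{\log N}\ge\max\big(cZ^2,\ 1-C(1-Z)\big).$$
In particular, $Z_n\to1$ forces information dimension one.

**Remark 1 (The exponent in (3) cannot be lowered).** For an integer $L\ge3$, let $\mu$ be the probability measure proportional to
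$$\sum_{k=1}^L\sum_{j\in\mathbb Z}\frac{\delta_{j2^{-k}}}{1+j^2}.$$
Then $\mu(\{0\})\ge c$, and $H_N\le\log L+C$ for all $N$. For $n\le N=2^{L-2}$, choose $k\le L$ with $4n\le2^k<8n$. Fix a Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. By Poisson summation, a trigonometric polynomial with frequencies in $[0,n)$ satisfies
$$p(\theta)=\sum_jp(j2^{-k})\psi(2^k\theta-j).$$
Hence $|p'(\theta)|^2\le Cn^2L\int|p|^2d\mu$ for $|\theta|\le1/n$. Also $|p(0)|^2\le C\int|p|^2d\mu$. So $\lambda_n^\mu\ge c$ on $[0,1/(n\sqrt L)]$, and $Z_n\ge cL^{-1/2}$. Therefore $\sum_{n\le N}Z_n^q/n\ge c^qL^{1-q/2}/C$, which is not $O(1+H_N)$ when $q<2$.

## 4 Detection of the spectral type

In this section we give two situations in which the indicator can be trusted. The first is recognized from the sequence $Z_n$ itself, and the second from the geometry of the singular part.

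### 4.1 A sharp test for absolute continuity

**Theorem 2 (Summability test).**

(i) If $\sum_n(1-Z_n)/n<\infty$, then $\mu$ is AC and $\int\rho\log\rho\,d\theta<\infty$.

(ii) Let $\varepsilon_n>0$ be nonincreasing, with $\varepsilon_{2n}/\varepsilon_n\to1$ and $\sum\varepsilon_n/n=\infty$. Then there is a purely singular continuous probability measure with $1-Z_n\le\varepsilon_n$ for all $n$.

**Proof.** (i) Let $h_N=N\mu(I_j)$ on $I_j$. By (4), $\int h_N\log h_N=\log N-H_N$ is bounded. The martingale $(h_{2^k})$ is therefore uniformly integrable, and its $L_1$ limit is a density for $\mu$. Fatou's lemma gives the last claim.

(ii) Put $a_k=\delta\sqrt{\varepsilon_{4^k}}$, with $\delta$ so small that $a_k\le1/10$. Then $\sum a_k^2=\infty$, so the Riesz product
$$\mu=\prod_{k\ge1}(1+a_k\cos2\pi4^k\theta)$$
is purely singular continuous [21, Ch. V, §7]. The constants below depend on $(\varepsilon_n)$ but not on $\delta$.

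For $4^{l-1}\le n<4^l$, the product $w$ of the first $l$ factors has the same moments of order less than $n$ as $\mu$. For $p\in\mathcal P_n$, the reproducing property of the Dirichlet kernel gives
$$|p(\theta)|^2\le n\,(G_n*w^{-1})(\theta)\int|p|^2w\,ds .$$
Thus $\Lambda_n\ge1/(G_n*w^{-1})\ge2w-w^2\,(G_n*w^{-1})$. Integrating and using $\int w=1$,
$$1-Z_n\le\int G_n(s)\int\Big(\frac{w(\theta)}{w(\theta+s)}-1\Big)^2w(\theta+s)\,d\theta\,ds. \tag{9}$$
The logarithm of the ratio in (9) is bounded in modulus by
$$\Psi(s)=\frac{10}9\sum_{k\le l}a_k\min(2,2\pi4^k\|s\|).$$
Slow variation gives $a_k\le Ca_l4^{(l-k)/8}$, so $\Psi(s)\le Ca_l(1+n\|s\|)^{1/8}$. The bound $a_k\le1/10$ gives $\Psi(s)\le C+\frac29\log_4(1+n\|s\|)$. The square in (9) is therefore at most
$$\Psi^2e^{2\Psi}\le Ca_l^2(1+n\|s\|)^{1/4+1/3}.$$
The exponent is less than $1$, so $1-Z_n\le Ca_l^2\le C\delta^2\varepsilon_n$. Now take $\delta$ small. $\square$

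**Remark 2.** For $\varepsilon_n=1/\log(n+1)$ we obtain a purely singular measure with $\|\rho_n-\zeta_n\|_{L_1}\to0$. Then $\Delta_n(I)\to0$ on every arc of positive mass, so the indicator misses the singular spectrum entirely. The same measure shows that $1-Z_n$ cannot be replaced by a higher power in (4). Riesz products also serve as obstructions to computing spectral types in [6].

### 4.2 Porous singular spectrum

A closed set $E\subset\mathbb T$ is *porous* if there is $q>0$ such that every arc $I$ contains an open arc of length $q|I|$ disjoint from $E$. Finite unions of porous sets are porous.

We use Beurling's gap theorem [14, Ch. VII.A]. Suppose that a finite complex measure on $\mathbb R$ vanishes on disjoint intervals $(a_k,b_k)\subset[1,\infty)$ with $a_k\to\infty$ and $\sum((b_k-a_k)/a_k)^2=\infty$. If its Fourier transform vanishes on an interval, then the measure is zero.

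**Theorem 3 (Consistency).** If the singular part of $\mu$ is carried by countably many porous sets, then $Z_n\to\mu_{\rm ac}(\mathbb T)$ and $\zeta_n\to\rho$ in $L_1$.

**Proof.** By (2), it suffices to show that $\limsup Z_n\le1-\mu(E)$ for each porous $E$. Fix $\epsilon,\eta>0$, and put $E_n=\{\theta:\operatorname{dist}(\theta,E)<\eta/n\}$.

Split an arc into $b=\lceil4/q\rceil$ equal parts. One part is at distance at least its own length from $E$. Iterating, we see that $E$ is Lebesgue null, and that $E_n$ fills at most a fraction $(1-1/b)^l$ of any arc of length $1/n$ if $\eta\le b^{-l}$. Consequently
$$\sup_n\int_{E_n}\rho_n\,d\theta\to0\quad\text{as }\eta\to0. \tag{10}$$

We claim that there is $M$ with the following property. For $n\ge M$ and $\theta\notin E_n$, some trigonometric polynomial $g$ with frequencies in $[-n/4,n/4]$ satisfies
$$g(\theta)=1,\qquad|g|\le M\text{ on }\mathbb T,\qquad|g|\le\epsilon\text{ on }E .$$
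Suppose not, and let $(n_j,\theta_j)$ violate this for $M=j$. Extend $E$ periodically and put $F_j=n_j(E-\theta_j)\subset\mathbb R$. For each $k\ge 0$ and large $j$, the set $F_j$ has a gap of length $q2^k$ in $[2^k,2^{k+1}]$. Pass to a subsequence along which all these gaps converge. The closed set $F=\bigcap_i\overline{\bigcup_{j\ge i}F_j}$ avoids the limiting gaps and $(-\eta,\eta)$.

By the theorems of Beurling and Hahn–Banach, Schwartz functions with spectrum in $(-1/4,1/4)$ are dense in $C_0(F\cup\{0\})$. Choose one with $f(0)=1$ and $|f|\le\epsilon/2$ on $F$. Then $\limsup_j\sup_{F_j}|f|\le\epsilon/2$. The trigonometric polynomial
$$g_j(s)=\sum_{k\in\mathbb Z}f\big(n_j(s-\theta_j+k)\big)$$
has the required frequencies and equals $f(n_j(s-\theta_j))+o(1)$, uniformly for $|s-\theta_j|\le1/2$. So $g_j/g_j(\theta_j)$ has the three properties for large $j$. This contradiction proves the claim.

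Put $\mu_1=\mu|_E$, $\mu_2=\mu-\mu_1$, $d\sigma=d\mu_2+d\theta$ and $m=\lfloor n/2\rfloor$. Testing with $gD_m(\cdot-\theta)$ gives, off $E_n$,
$$\zeta_n\le3\epsilon^2G_m*\mu_1+3M^2G_m*\sigma .$$
Combining this with (1), we have, off $E_n$,
$$\zeta_n\le G_n*\mu_2+3\epsilon^2G_m*\mu_1+\min\big(G_n*\mu_1,\,3M^2G_m*\sigma\big).$$
The integral of the minimum tends to zero. To see this, take a closed neighborhood of $E$ of arbitrarily small $\sigma$-measure, and use the second entry on it and the first entry off it. Hence
$$\limsup Z_n\le1-\mu(E)+3\epsilon^2+\sup_n\int_{E_n}\rho_n\,d\theta .$$
Let $\epsilon,\eta\to0$ and use (10). $\square$

## 5 Relation to the Hausdorff dimension

We now compute the limit for a class of random singular measures. We recall some facts from [18, Ch. 1]. A sequence of Verblunsky coefficients $(\alpha_j)_{j\ge0}$ in the open unit disc determines a probability measure $\mu$. Let $\varphi_j$ be its orthonormal polynomials and $\varphi_j^*$ their reversals. At $z=e(\theta)$, put
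$$X_j=\log|\varphi_j|^2,\qquad B_j=z\varphi_j/\varphi_j^*,\qquad K_n=\sum_{j<n}e^{X_j}=1/\lambda_n^\mu\ge1 .$$
Then $|B_j|=1$, and the Szegő recursion reads
$$\xi_j:=X_{j+1}-X_j=\log\frac{|1-\alpha_jB_j|^2}{1-|\alpha_j|^2},\qquad B_{j+1}=z\,\frac{B_j-\bar\alpha_j}{1-\alpha_jB_j}. \tag{11}$$
The probability measure $d\mu_n=e^{-X_n}d\theta$ has the same moments of order at most $n$ as $\mu$. In particular, $\mu_n\to\mu$ weakly and $\rho_n=G_n*\mu_n$.

We assume that the $\alpha_j$ are independent, have rotation invariant laws, and satisfy
$$j\,\mathbb E|\alpha_j|^2\to\kappa\in(0,1),\qquad\mathbb E|\alpha_j|^{12}=O(j^{-6}). \tag{12}$$
By [1, Theorem 1.4], which follows earlier work in [18, Theorem 12.7.7], $\mu$ then almost surely has exact Hausdorff dimension $\dim\mu=1-\kappa$. This means that it is carried by a set of that dimension and vanishes on sets of smaller dimension. In particular, $\mu$ is singular.

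**Theorem 4 (The retained mass is the dimension).** Let the Verblunsky coefficients be independent and rotation invariant, and let (12) hold. Then, for every continuous $g$,
$$\int g\,\zeta_n\,d\theta\to(1-\kappa)\int g\,d\mu\quad\text{in probability},$$
and the same holds with $\Lambda_n$ in place of $\zeta_n$. In particular, $Z_n\to\dim\mu$ in probability.

The change of measure in Step 1 below is the size-biasing of [1]. The summation by parts in Step 2 is a standard device for Prüfer phases, as in [13]. Dufresne's identity enters a related diffusion limit in [5, §6].

**Proof.** *Step 1: one point.* By (12) and Markov's inequality, the event
$$|\alpha_j|\le\min\big(r,R(j+1)^{-2/5}\big)\quad\text{for all }j$$
has probability arbitrarily close to $1$ for suitable $R<\infty$ and $r<1$. Conditioning on it preserves independence, rotation invariance and (12). We may therefore assume that it holds surely. Constants may now depend on the law of the coefficients.

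Let $\mathcal F_j=\sigma(\alpha_0,\dots,\alpha_{j-1})$. For fixed $\theta$, the variable $\gamma_j=\alpha_jB_j(\theta)$ has the law of $\alpha_j$ and is independent of $\mathcal F_j$. Thus the $\xi_j(\theta)$, $j\ge k$, are independent of each other and of $\mathcal F_k$, and their laws do not depend on $\theta$. By (11),
$$\xi_j=-2\operatorname{Re}\gamma_j-\operatorname{Re}\gamma_j^2+|\gamma_j|^2+O(j^{-6/5}). \tag{13}$$
The variable $e^{-\xi_j}$ is a Poisson kernel. Hence, for fixed real $t$,
$$\mathbb Ee^{-\xi_j}=1,\qquad\mathbb Ee^{t\xi_j}=1+\frac{\kappa t(1+t)+o(1)}j. \tag{14}$$

Let $\mathbb Q$ be the law under which the $\xi_j$ are independent, each with its law reweighted by $e^{-\xi_j}$. For nonnegative $F$ and $l\ge n$,
$$\mathbb E\int F(X_0,\dots,X_n)\,d\mu_l=\mathbb E_{\mathbb Q}F(X_0,\dots,X_n). \tag{15}$$
Under $\mathbb Q$, the variable $\xi_j$ has mean $(-\kappa+o(1))/j$ and variance $O(1/j)$. Kolmogorov's strong law gives
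$$\frac{X_n}{\log n}\to-\kappa,\qquad\frac{\log K_n}{\log n}\to1-\kappa\qquad\mathbb Q\text{-almost surely}. \tag{16}$$
Since $\mu(\{\theta\})\le1/K_n(\theta)$, letting $l\to\infty$ in (15) gives $\mathbb E\int\mu(\{\theta\})\,d\mu\le\mathbb E_{\mathbb Q}K_n^{-1}\to0$. So $\mu$ is almost surely atomless.

*Step 2: the last scales.* Fix $L\ge1$ and put
$$k=\lceil e^{-L}n\rceil,\qquad W(\theta)=n\Big/\sum_{k\le j<n}e^{X_j(\theta)-X_k(\theta)} .$$
Each $W(\theta)$ is independent of $\mathcal F_k$. By convexity and (14), $\mathbb EW^4\le C_L$.

Fix $\eta>0$. Take points with $\|\theta-\theta'\|\ge\eta$ and fix values of $\alpha_0,\dots,\alpha_{k-1}$, all of which may depend on $n$. By (13), $\xi_j$ has conditional mean $(\kappa+o(1))/j$ and conditional variance $(2\kappa+o(1))/j$. Moreover,
$$\operatorname{Cov}\big(\xi_j(\theta),\xi_j(\theta')\mid\mathcal F_j\big)=\frac{2\kappa\operatorname{Re}\chi_j+o(1)}j,\qquad\chi_j=B_j(\theta)\overline{B_j(\theta')}.$$
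By (11), $\chi_{j+1}=e(\theta-\theta')\chi_j+O(j^{-2/5})$. Therefore, uniformly in $l\ge k$,
$$\big(1-e(\theta-\theta')\big)\sum_{j=k}^l\frac{\chi_j}j=\sum_{j=k}^l\frac{\chi_j-\chi_{j+1}}j+O(k^{-2/5})=O(k^{-2/5}).$$

Vector martingales whose jumps tend uniformly to zero, and whose predictable covariations converge to those of a Brownian motion, converge in law to that Brownian motion [11, Theorem 7.1.4]. Hence the processes $s\mapsto X_{\lfloor ke^s\rfloor}-X_k$ at $\theta$ and $\theta'$ converge jointly on $[0,L]$ to independent copies of
$$Y_s=\sqrt{2\kappa}\,\beta_s+\kappa s,$$
where $\beta$ is a standard Brownian motion. By the fourth moment bound,
$$\mathbb EW\to c_L:=\mathbb E\Big[\Big(\int_0^Le^{s-L+Y_s}ds\Big)^{-1}\Big],$$
and $\operatorname{Cov}(W(\theta),W(\theta')\mid\mathcal F_k)\to0$. The latter convergence is uniform, because the points and the initial coefficients were arbitrary. For real $g$, it follows that
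$$\operatorname{Var}\Big(\int gW\,d\mu_k\Bigm|\mathcal F_k\Big)\le\|g\|_\infty^2\Big(o(1)+C_L(\mu_k\otimes\mu_k)\{\|\theta-\theta'\|\le\eta\}\Big).$$
Let $n\to\infty$ and then $\eta\to0$. Since $\mu_k\to\mu$ and $\mu$ is atomless, the conditional variance tends to zero almost surely. Thus
$$\int gWe^{-X_k}d\theta\to c_L\int g\,d\mu\quad\text{in probability}. \tag{17}$$

Under the Cameron–Martin weight $e^{-Y_L}$, the process $Y$ has drift $-\kappa$. Reversing time, we get
$$c_L=\mathbb E\Big[\Big(\int_0^Le^{\sqrt{2\kappa}\,\beta_s-(1-\kappa)s}ds\Big)^{-1}\Big].$$
Dufresne's identity [8] states that, for $a,\sigma>0$, the integral $\int_0^\infty e^{\sigma\beta_s-as}ds$ has the law of $2/(\sigma^2\Gamma)$, where $\Gamma$ is a standard gamma variable of shape $2a/\sigma^2$. Its reciprocal therefore has mean $a$. Hence $c_L\downarrow1-\kappa$ as $L\to\infty$.

*Step 3: the earlier scales.* Put
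$$U=\frac1n\sum_{k\le j<n}e^{X_j-X_n},\qquad U'=\frac1n\sum_{j<k}e^{X_j-X_n}.$$
By (15),
$$\mathbb E\int|We^{-X_k}-\Lambda_n|\,d\theta=\mathbb E_{\mathbb Q}\Big[\frac1U-\frac1{U+U'}\Big]\le\mathbb E_{\mathbb Q}\min\Big(\frac1U,\frac{U'}{U^2}\Big). \tag{18}$$
Keep only the terms $j\ge n/2$ in $U$. Convexity and (14) then give $\mathbb E_{\mathbb Q}U^{-2}\le C$ for large $n$, uniformly in $L\ge1$.

Choose $t>0$ and $\kappa'$ with $\kappa(1+t)<\kappa'<1$. By (14),
$$\mathbb E_{\mathbb Q}e^{t(X_j-X_n)}\le C\big(n/(j+1)\big)^{t\kappa'}.$$
Divided by their means, the variables $e^{t(X_j-X_n)}$, $j=n,n-1,\dots,0$, form a positive $\mathbb Q$-martingale. By the maximal inequality, with $\mathbb Q$-probability at least $1-M^{-t}$,
$$e^{X_j-X_n}\le CM\big(n/(j+1)\big)^{\kappa'}\quad\text{for all }j\le n .$$
On this event, $U'\le CM(k/n)^{1-\kappa'}$. So (18) tends to zero as $n\to\infty$ and then $L\to\infty$. Together with (17), this proves the theorem for $\Lambda_n$.

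*Step 4: uniform bounds.* By (1), it remains to show that $Z_n\le1-\kappa+o(1)$ in probability. Put $p=40/\kappa$ and $\delta=1/(p(p+2))$, and now let $k=\lceil n^{1-\delta}\rceil$. We first show that, with probability tending to $1$,
$$K_n\le n^5\quad\text{and}\quad K_n\le2n^{\kappa/4}K_k\qquad\text{on all of }\mathbb T. \tag{19}$$

The function $K_n$ is a nonnegative trigonometric polynomial of degree less than $n$, so $\sup K_n\le2n\int K_n\,d\theta$. By (14), $\mathbb E\int K_n\,d\theta\le Cn^3$. This gives the first bound.

For the second, the inequality between harmonic and arithmetic means gives
$$\frac{K_n}{K_k}\le1+\frac C{k^2}\sum_{k/2\le i<k}\ \sum_{k\le j<n}e^{X_j-X_i}.$$
By (14) and Minkowski's inequality, $\mathbb E(K_n/K_k)^p\le C(n/k)^{p(p+2)}\le Cn$ at each point. Hence $\mathbb P(K_n>n^{\kappa/4}K_k)\le Cn^{-9}$ at each point. Take a union bound over $n^7$ equally spaced points. By the first bound and Bernstein's inequality, $K_n$ and $K_k$ vary by $O(1/n)$ between neighboring points. Since $K_k\ge1$, (19) follows. We work on the event (19) from now on.

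*Step 5: the kernel is small near most of the mass.* Let $J=\lceil12/\delta\rceil$, and fix $\tau\in(0,\delta/2)$ with $(4J+1)\tau<\kappa/4$. By (15) and (16), the set
$$S_n=\{\theta:\ K_n\le n^{1-\kappa+\tau},\ e^{-X_n}\le n^{\kappa+\tau}\}$$
satisfies $\mu_n(S_n)\to1$ in probability. Split $\mathbb T$ into arcs $I$ of length $\ell=1/\lceil n^{1-\tau}\rceil$. Call $I$ *good* if $|I\cap S_n|\ge n^{-4\tau}\ell$.

On $S_n$ we have $\rho_n\ge\Lambda_n\ge n^{\kappa-\tau}$. Bernstein's inequality in $L_1$ gives
$$\sum_I\sup_I\rho_n\le\ell^{-1}+\int|\rho_n'|\,d\theta\le Cn .$$
So at most $Cn^{1-\kappa+\tau}$ arcs meet $S_n$. An arc that is not good has $\mu_n(I\cap S_n)\le n^{\kappa-1-2\tau}$. The good arcs therefore carry $\mu_n$-mass at least $\mu_n(S_n)-Cn^{-\tau}$.

Let $\Omega$ be the union of the concentric triples $3I$ of the good arcs. Since $\rho_n=G_n*\mu_n$ and $n\ell\to\infty$,
$$\int_{\mathbb T\setminus\Omega}\rho_n\,d\theta\to0\quad\text{in probability}. \tag{20}$$

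Let $I$ be good and $n$ large. By Bernstein's inequality, $K_k$ differs on $5I$ from its Taylor polynomial of degree $J$ by at most $n^5(Ck\ell)^{J+1}\le1$. The Remez inequality states that a real polynomial $P$ of degree at most $J$ satisfies
$$\sup_{I'}|P|\le\big(4|I'|/|S|\big)^J\sup_S|P|$$
for each interval $I'$ and each subset $S\subset I'$ of positive measure. Apply it with $I'=5I$ and $S=I\cap S_n$, and then use (19):
$$\sup_{5I}K_n\le Cn^{\kappa/4}\,n^{4\tau J}\,n^{1-\kappa+\tau}\le n^{1-\kappa/2}. \tag{21}$$

*Step 6: the regularization is negligible.* Fix $\epsilon\in(0,1)$ and an integer $b>3/\tau$. Put $m=\lfloor(1-\epsilon)n\rfloor$ and $h=\lfloor\epsilon n/b\rfloor$. For $\theta\in\Omega$, let $q\in\mathcal P_m$ be extremal for $\lambda_m^\mu(\theta)$. Then
$$|q(s)|^2\le\lambda_m^\mu(\theta)K_m(s)\le\lambda_m^\mu(\theta)K_n(s).$$
We test with $q\,D_h(\cdot-\theta)^b\in\mathcal P_n$. The square of the second factor is at most $1$ everywhere. For large $n$, it is at most $n^{-6}$ when $\|s-\theta\|\ge\ell$. Using (21) near $\theta$ and (19) elsewhere,
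$$\lambda_n^{\tilde\mu}(\theta)\le\lambda_m^\mu(\theta)\big(1+2\ell n^{1-\kappa/2}+n^{-1}\big)=(1+o(1))\lambda_m^\mu(\theta).$$
Consequently
$$Z_n\le(1+o(1))\frac nm\int\Lambda_m\,d\theta+\int_{\mathbb T\setminus\Omega}\rho_n\,d\theta .$$
By Step 3 and (20), the right side tends to $(1-\kappa)/(1-\epsilon)$ in probability. Since $\epsilon$ is arbitrary and $\zeta_n\ge\Lambda_n$, we conclude that $\|\zeta_n-\Lambda_n\|_{L_1}\to0$ in probability. $\square$

## 6 Examples

### 6.1 Atoms and the Cantor measure

The indicator was tested in [15] on the sum of a density, finitely many atoms and the Cantor measure. Points and the middle third Cantor set are porous. After normalization, Theorem 3 therefore confirms the expected limit for this measure. It also covers every measure without a singular continuous part, even if the atoms are dense.

### 6.2 The Thue–Morse system

The expected limit fails for a classical uniquely ergodic system. The $\pm1$ coordinate of the Thue–Morse subshift has spectral measure
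$$\mu=\prod_{k\ge0}(1-\cos2\pi2^k\theta).$$
This measure is purely singular continuous, and its first moment is $-1/3$ (see [2]). We claim that $Z_n\ge2/9$ for all $n$.

Choose $l$ with $n\le2^l<2n$ and put $T=2^{-l/2}\prod_{k<l}(1-e(2^k\theta))$. Then $d\mu=|T|^2d\nu$, where the moments of $\nu$ vanish off $2^l\mathbb Z$ and those of order $0,\pm2^l$ are $1,-1/3$. The Toeplitz matrix of $\nu$ of size $2^{l+1}$ splits into $2\times2$ blocks with eigenvalues $2/3$ and $4/3$. For $p\in\mathcal P_n$, the product $pT$ lies in $\mathcal P_{n+2^l-1}$, so
$$\int|p|^2d\mu\ge\frac23\int|pT|^2ds\ge\frac{2}{3(n+2^l)}|p(\theta)T(\theta)|^2 .$$
Hence $\Lambda_n\ge\frac29|T|^2$, and the claim follows from $\int|T|^2d\theta=1$. The global indicator, which was expected to diverge for a singular measure, never exceeds $9/2$.

### 6.3 Gaussian multiplicative chaos

Let $0<\gamma<1$. Let $\mu$ be the Gaussian multiplicative chaos $e^{\gamma\phi}$, divided by its total mass, where $\phi$ is the centered Gaussian field on the unit circle with covariance $-2\log|z-z'|$. Chhaibi and Najnudel [5, Theorem 2.1] proved that its Verblunsky coefficients are independent and rotation invariant, and that $|\alpha_j|^2$ has the law $\mathrm{Beta}(1,(j+1)/\gamma^2)$.

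Thus (12) holds with $\kappa=\gamma^2$. Since $\mu$ is almost surely atomless with full support, Theorem 4 gives, for every fixed arc $I$ of positive length,
$$Z_n\to1-\gamma^2,\qquad\Delta_n(I)\to\frac{\gamma^2}{1-\gamma^2}\qquad\text{in probability}.$$
Read as a test of spectral type, the indicator would assign the AC fraction $1-\gamma^2$ to a purely singular measure. The number it returns is the dimension of that measure.

## 7 Conclusion

The mass retained by the CD density estimate bounds the entropy of any probability measure from below. It converges to the AC mass when the singular part is carried by countably many porous sets. For the random measures of Section 5, it converges in probability to the Hausdorff dimension. Convergence of the indicator to its AC value does not prove absolute continuity, whereas summability of $(1-Z_n)/n$ does.

All the results concern exact moments, and the effect of estimating them from a finite trajectory is not treated here. It also remains to find the best lower bound on the information dimension for a given value of $\liminf Z_n$.
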